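# The Arboricity of a Sparsity Pattern and Estimation of Sparse Derivatives of Any Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose we know which partial derivatives of orders $2,\ldots,k$ of a function may be nonzero. Counting unknowns and equations shows that at least $\rho$ gradient differences are needed to determine them, where $\rho$ is the fractional arboricity of the set of their multi-indices.

We prove that, with unrestricted directions, fewer than $2\rho$ differences suffice for every pattern of every order. The constant 2 is best possible. For bounded order we also identify its cause: as $\rho\to\infty$, $(1+o(1))\rho$ differences suffice unless the pattern contains a dense matrix-like block of side about $\rho$. For a Hessian in which any two columns share at most $\mu$ nonzero rows, $1\le\mu\le\rho$, we obtain the bound $\rho+(2\mu+1)(1+\ln(\rho/\mu))$. A term linear in $\mu$ is necessary. These results concern the number of differences, and not the conditioning of the resulting linear system.

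## 1. Introduction

Our subject is the number of gradient evaluations needed to estimate the sparse derivatives of a smooth function $f:R^n\to R$. A *pattern* is a finite nonempty set $A$ of nonzero multi-indices $a=(a_1,\ldots,a_n)$. Its *order* $k$ is the largest degree $|a|=\sum a_i$. For a coefficient vector $c$, let

$$g_c(d)=\sum_{a\in A}c_a d^a .$$

If the terms of degrees $2,\ldots,k$ in the Taylor expansion of $f$ at $x$ have this form, then

$$\nabla f(x+hd)-\nabla f(x)=(\nabla g_c)(hd)+O(h^k). \tag{1.1}$$

Let $p(A)$ be the least number of directions $d_1,\ldots,d_p\in R^n$ for which the linear map $c\mapsto(\nabla g_c(d_1),\ldots,\nabla g_c(d_p))$ is injective. With such directions, (1.1) gives each $c_a$ with error $O(h^{k+1-|a|})$. A deterministic adaptive method cannot determine $c$ with fewer directions, as one sees by running it on $c=0$.

The classical case is a Hessian $H$ with nonzero diagonal and adjacency graph $G=(V,E)$. Here $A=\{e_i+e_j: H_{ij}\text{ is a designated nonzero}\}$.

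Curtis, Powell, and Reid [1974] obtained directions by grouping columns, and Powell and Toint [1979] brought in symmetry. Coleman and Moré [1984] expressed direct methods as a coloring problem. Coleman and Cai [1984] proved that a partition of the columns permits substitution exactly when every two color classes induce a forest, and that finding a smallest such *cyclic coloring* is NP-hard. They closed by asking what is gained from general elimination schemes, such as that of Newsam and Ramsdell [1983] for Jacobians. The number $p(A)$ is the limit on all of these methods.

There is a simple lower bound. For $B\subseteq A$, let $r(B)$ be the rank of $B$ as a set of vectors. One gradient gives at most $r(B)$ independent equations on the coefficients indexed by $B$. Hence

$$p(A)\ \ge\ \rho(A):=\max_{\emptyset\ne B\subseteq A}\frac{|B|}{r(B)} . \tag{1.2}$$

We call $\rho=\rho(A)$ the (fractional) *arboricity*. By Edmonds [1965], $\lceil\rho\rceil$ is the least number of linearly independent sets that partition $A$, and it can be computed in polynomial time. For a Hessian,

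$$\rho=1+\max_{\emptyset\ne S\subseteq V}\frac{|E(S)|}{|S|}.$$

(A connected subpattern on $S$ has rank $|S|$ unless it is bipartite with no diagonal element. In that case its rank is $|S|-1$, and adding the diagonal does not lower the ratio.)

How far is (1.2) from the truth? For Hessians, $p(A)$ is the generic completion rank of $G$. Gross and Sullivant [2018] related it to rigidity and bounded it by one plus the degeneracy of $G$, which is less than $2\rho$. The same row-by-row elimination gives $k\rho$ for order $k$. Musco and Ramesh [2026] prove degeneracy bounds for unsymmetric matrices. Blekherman and Sinn [2019] determined the generic completion rank of complete bipartite graphs, for which $p(A)/\rho$ approaches 2. Rigidity counts are known to be asymptotically correct for sparse random graphs (Peled and Peleg [2024], Peled [2026]).

For higher orders the problem is one about secant varieties of toric varieties. Alexander and Hirschowitz [1995] solved it for dense homogeneous patterns. Draisma [2008] and Laface, Massarenti, and Rischter [2022] gave combinatorial lower bounds on secant dimensions. Blomenhofer and Casarotti [2023] showed that the count is nearly correct for varieties invariant under an irreducible group action. A general sparse pattern has no such symmetry.

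In this paper we prove three upper bounds.

1. For every pattern, $p(A)<2\rho$. There is no dependence on the order or the dimension.
2. If no nonzero vector is a difference of two members of $A$ in more than $\mu$ ways, where $1\le\mu\le\rho$, then $p(A)\le\rho+(2\mu+1)(1+\ln(\rho/\mu))$.
3. For bounded order and $\rho\to\infty$, $p(A)=(1+o(1))\rho$ whenever the blocks of side $\lfloor\rho\rfloor+1$ in $A$ have density $o(1)$. For a Hessian it is enough that the submatrices of that size have density $o(1)$.

The first bound was known for Hessians. To our knowledge it is new for higher orders, and the other two are new even for Hessians. For example, let $G$ be any $\Delta$-regular graph without 4-cycles. Lower triangular substitution and row-by-row elimination both need at least $\Delta+1$ differences. We show that $\Delta/2+O(\log\Delta)$ suffice, while $\Delta/2+1$ are necessary.

The third bound leads to a dichotomy. In a class of patterns of bounded order and unbounded arboricity, closed under taking subsets, the upper limit of $p(A)/\rho$ as $\rho\to\infty$ is either 1 or 2.

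Section 2 proves the first bound, through a lemma that is used again in both later proofs. Section 3 treats small overlap and Section 4 treats dense blocks. Section 5 discusses computation and some consequences.

## 2. Gradient Evaluations and Arboricity

We first put the problem in matrix terms. For $y\in C^n$ with no zero coordinate, define

$$L(y)c=\sum_{a\in A}c_a\,y^a\,a .$$

The $i$th component is $y_i\,\partial_i g_c(y)$, so $L(y)c$ carries the same information as $\nabla g_c(y)$. On vectors supported in $B$ the rank of $L(y)$ is $r(B)$. By continuity, the gradient map has rank at most $r(B)$ at every other point. This proves (1.2).

For a list $D=(d_1,\ldots,d_j)$, let $K_B(D)$ be the space of complex vectors supported in $B$ and annihilated by every $L(d_i)$. Let $\kappa_j(B)$ be its least possible dimension. Thus $\kappa_0(B)=|B|$.

Call $D$ *generic* if its coordinates are real and algebraically independent over the rationals. Minors are polynomials with integer coefficients, so a generic list attains $\kappa_j(B)$ for every $B$. Consequently

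$$p(A)=\min\{j:\kappa_j(A)=0\}.$$

If $D$ is generic of length $j$, then for every $y$ without zero coordinates,

$$\dim L(y)K_B(D)\le\kappa_j(B)-\kappa_{j+1}(B). \tag{2.1}$$

**Theorem 2.1.** For every pattern $A$, $\ \rho\le p(A)<2\rho$.

An example shows where the 2 comes from. Take the $s^2$ monomials $x_ix_{s+j}$, $1\le i,j\le s$. Their linear dependencies are those of the cycle matroid of $K_{s,s}$, so

$$\rho=\max_{1\le i,j\le s}\frac{ij}{i+j-1}=\frac{s^2}{2s-1}.$$

Given $s-1$ directions, choose a nonzero linear form in $x_1,\ldots,x_s$ and another in $x_{s+1},\ldots,x_{2s}$, both vanishing at all the directions. Their product has zero gradient at each direction. Hence $p(A)\ge s=(2-1/s)\rho$. Multiplying by a power of a new variable gives the same example in every order $k\ge2$.

The idea of the proof is that one undetected polynomial forces many others to be nearly undetected. Rescaling the variables preserves the pattern and moves all directions at once. To first order, this motion is a sum of motions of one direction at a time.

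For $u\in R^n$, write $u*c$ for the vector with components $(u^Ta)c_a$. Write $D-d_j$ for the list $D$ with $d_j$ omitted.

**Lemma 2.2.** Let $D=(d_1,\ldots,d_\ell)$ be generic, $\ell\ge1$, and let $c\in K_B(D)$. Then, for every $u\in R^n$,

$$u*c\in\sum_{j=1}^{\ell}K_B(D-d_j).$$

**Proof.** For $t\in R^\ell$, obtain $D(t)$ by multiplying coordinate $m$ of $d_i$ by $\exp(-t_iu_m)$. The matrix defining $K_B(D(t))$ has its largest possible rank at $t=0$, so its rank is constant nearby. The orthogonal projector onto its kernel is therefore smooth in $t$. Applying this projector to $c$ gives a smooth $c(t)$ with $c(0)=c$ and

$$\sum_{a\in B}c_a(t)\,d_i^{\,a}\exp(-t_iu^Ta)\,a=0,\qquad i=1,\ldots,\ell .$$

Let $c^{(j)}$ be the derivative of $c(t)$ with respect to $t_j$ at $0$. Differentiation gives

$$L(d_i)c^{(j)}=0\quad(i\ne j),\qquad L(d_j)c^{(j)}=L(d_j)(u*c).$$

Thus $c^{(j)}\in K_B(D-d_j)$. Also $u*c-\sum_jc^{(j)}$ lies in $K_B(D)$, which is contained in every summand. •

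**Lemma 2.3.** Suppose $\ell=p(A)-1\ge1$. There is a nonempty $B\subseteq A$ such that

$$\kappa_j(B)\ \ge\ 1+r(B)\,\frac{(\ell-j)(\ell-j+1)}{2\ell},\qquad 0\le j\le\ell . \tag{2.2}$$

**Proof.** Take a generic $D$ of length $\ell$ and a nonzero $c\in K_A(D)$. Let $B$ be the support of $c$, and put $r=r(B)$. We first show that

$$W(y)=\sum_{a\in B}c_a\,y^a\,aa^T$$

has rank $r$ for some $y$ without zero coordinates.

Select $r$ coordinates on which $B$ still has rank $r$. By the Cauchy–Binet formula, the corresponding principal minor of $W(y)$ is

$$\sum_{I}(\det I)^2\prod_{a\in I}c_ay^a .$$

Here $I$ runs over the bases of $B$, and $\det I\ne0$ is taken in the selected coordinates. Choose $w\in R^n$ so that the weights $w^Ta$ are distinct. A matroid with distinct weights has a unique basis of least weight. The monomial contributed by this basis cannot cancel, so the minor is not identically zero. Fix a $y$ at which it is nonzero.

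Now $W(y)u=L(y)(u*c)$. By Lemma 2.2, the sum of the spaces $L(y)K_B(D-d_j)$ has dimension at least $r$. Choose $r$ independent vectors, each lying in one of these spaces, and label each vector with the index $j$ of its space.

Let $D'$ be a uniformly random sublist of length $i$. If $d_j$ is not in $D'$, then $K_B(D-d_j)\subseteq K_B(D')$. So $L(y)K_B(D')$ contains every chosen vector whose label is missed by $D'$. The expected number of such vectors is $r(\ell-i)/\ell$. By (2.1),

$$\kappa_i(B)-\kappa_{i+1}(B)\ge r(\ell-i)/\ell .$$

Sum over $j\le i<\ell$ and use $\kappa_\ell(B)\ge1$. •

**Proof of Theorem 2.1.** If $p(A)=1$ the claim follows from $\rho\ge1$. Otherwise (2.2) with $j=0$ gives $|B|>r(B)\,p(A)/2$. •

Lemma 2.3 has a second use. If $j$ directions determine almost all the unknowns in every subpattern, then slightly more than $j$ directions determine all of them. It will therefore be enough to estimate ranks approximately.

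## 3. Patterns with Small Overlap

**Definition.** Let $\mu$ be a positive integer. A pattern has *overlap at most $\mu$* if every nonzero vector equals $a-b$ for at most $\mu$ pairs $(a,b)\in A\times A$.

For a Hessian this says that any two columns share at most $\mu$ nonzero rows. Indeed, if $a$ and $b$ have no common variable, then $a-b$ determines them. Otherwise $a=e_i+e_j$ and $b=e_i+e_l$, and the representations of $e_j-e_l$ correspond to the rows $i$ shared by columns $j$ and $l$. A graph without 4-cycles has overlap at most 3.

**Theorem 3.1.** If $A$ has overlap at most $\mu\le\rho$, then

$$p(A)\le\rho+(2\mu+1)\left(1+\ln\frac{\rho}{\mu}\right).$$

We shall show that each new direction removes almost as many unknowns as the count permits. The tool is a change of basis followed by a second moment estimate. This way of bounding a rank comes from Barak, Dvir, Wigderson, and Yehudayoff [2011]; see also Dvir, Garg, Oliveira, and Solymosi [2018]. The changes of basis are versions of those of Barthe [1998], Forster [2002], and Gurvits [2004]. We prove the forms that we need.

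Call a family of complex vectors $(v_a)_{a\in B}$ *$\lambda$-spread* if

$$|X|\le\lambda\cdot\operatorname{rank}\{v_a:a\in X\}\qquad\text{for all }X\subseteq B.$$

Put $N=|B|$. Inequalities between Hermitian matrices refer to the semidefinite order.

**Lemma 3.2.** Let $(v_a)$ be $\lambda$-spread, and let $\lambda'>\lambda$.

(i) After an invertible linear transformation, $\sum_a v_av_a^*/|v_a|^2\le\lambda'I$.

(ii) Let $(w_a)$ be $\nu$-spread, and let $\nu'>\nu$. After an invertible transformation of each family, the matrices

$$S_1=\sum_a|w_a|^2v_av_a^*,\qquad S_2=\sum_a|v_a|^2w_aw_a^*$$

have trace $N$ and satisfy $S_1\le\lambda'I$ and $S_2\le\nu'I$.

**Proof.** Let $0<P\le I$, and let $V_X$ have as columns an independent subfamily $X$. Hadamard's inequality and eigenvalue interlacing give

$$\prod_{a\in X}v_a^*Pv_a\ \ge\ \det(V_X^*PV_X)\ \ge\ \det(V_X^*V_X)\det P .$$

Edmonds [1971] proved that a nonnegative vector whose sum over each set is at most the rank of that set is a convex combination of indicators of independent sets. Apply this to the constant vector $1/\lambda$, and take the corresponding geometric mean of the inequalities above. We obtain

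$$\sum_a\ln(v_a^*Pv_a)\ge\lambda\ln\det P-C, \tag{3.1}$$

with $C$ independent of $P$.

For (i), minimize

$$\sum_a\ln(v_a^*Pv_a)-\lambda'\ln\det P$$

over $0<P\le I$. By (3.1) this function tends to infinity as $\det P\to0$, so a minimizer $P$ exists. Put $T=P^{1/2}$. For a unit vector $\xi$, the matrix $T(I-t\xi\xi^*)T$ is feasible for small $t\ge0$. Differentiating at $t=0$ gives

$$\sum_a|\xi^*Tv_a|^2/|Tv_a|^2\le\lambda' .$$

For (ii), minimize

$$N\ln\sum_a(v_a^*Pv_a)(w_a^*Qw_a)-\lambda'\ln\det P-\nu'\ln\det Q$$

over $0<P\le I$, $0<Q\le I$. A minimizer exists by the arithmetic-geometric mean inequality and (3.1) for both families. Transform the families by $P^{1/2}$ and $Q^{1/2}$, and let $\tau$ be the common trace of $S_1$ and $S_2$. The same variations give $NS_1/\tau\le\lambda'I$ and $NS_2/\tau\le\nu'I$. Finally, multiply the first family by $\sqrt{N/\tau}$. •

By the *unit torus* we mean the set of $y\in C^n$ with all $|y_i|=1$. Distinct monomials are orthonormal under its uniform distribution.

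**Lemma 3.3.** Let the pattern $B$ have overlap at most $\mu$. If $(v_a)_{a\in B}$ is $\lambda$-spread and $(w_a)_{a\in B}$ is $\nu$-spread, then

$$Z(y)=\sum_{a\in B}y^av_aw_a^*$$

has rank at least $N/(\lambda+\mu\nu)$ for some $y$ on the unit torus.

**Proof.** Apply Lemma 3.2(ii), which does not affect the rank. On the unit torus,

$$ZZ^*=\sum_\delta y^\delta C_\delta,\qquad C_\delta=\sum_{a-b=\delta}(w_a^*w_b)\,v_av_b^* .$$

We have $C_0=S_1$, so $\|C_0\|_F^2\le\lambda'N$. Every other $C_\delta$ has at most $\mu$ terms. Hence

$$\sum_{\delta\ne0}\|C_\delta\|_F^2\le\mu\sum_{a,b}|w_a^*w_b|^2|v_a|^2|v_b|^2=\mu\operatorname{tr}S_2^2\le\mu\nu'N .$$

Let $m$ be the largest rank of $Z(y)$ on the torus. For uniform $y$,

$$N^2=(\mathbb E\operatorname{tr}ZZ^*)^2\le m\,\mathbb E\|ZZ^*\|_F^2\le mN(\lambda'+\mu\nu').$$

Let $\lambda'\to\lambda$ and $\nu'\to\nu$. •

**Proof of Theorem 3.1.** Define the largest undetermined fraction

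$$\theta_j=\max_{\emptyset\ne B\subseteq A}\kappa_j(B)/|B| .$$

Thus $\theta_0=1$. Suppose $\theta=\theta_{j+1}>0$, and let $B$ attain this maximum. For a generic list, put

$$F=K_B(d_1,\ldots,d_j),\qquad F'=K_B(d_1,\ldots,d_{j+1})\subseteq F .$$

Let $w_a^*$, $a\in B$, be the rows of a matrix whose columns form a basis of $F$.

The rank of $\{w_a:a\in X\}$ is the dimension of the projection of $F$ on the coordinates $X$. It is at least the dimension of the projection of $F'$, which is

$$\kappa_{j+1}(B)-\kappa_{j+1}(B\setminus X)\ge\theta|B|-\theta|B\setminus X|=\theta|X| .$$

So $(w_a)$ is $(1/\theta)$-spread. The family $v_a=a$ is $\rho$-spread, and $Z(y)$ is the matrix of $L(y)$ on $F$. Lemma 3.3 and (2.1) give

$$\kappa_j(B)-\kappa_{j+1}(B)\ge|B|/(\rho+\mu/\theta).$$

Therefore

$$\theta_j\ge\theta\left(1+\frac1{\rho\theta+\mu}\right).$$

Let $\phi(t)=\rho t+(\mu+\tfrac12)\ln t$. Since $\ln(1+1/t)\ge1/(t+\tfrac12)$ for $t>0$,

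$$\phi(\theta_j)-\phi(\theta_{j+1})\ge\frac{\rho\theta}{\rho\theta+\mu}+\frac{\mu+\frac12}{\rho\theta+\mu+\frac12}\ge1 .$$

Summing, we find that whenever $\theta_j>0$,

$$j\le\rho+(\mu+\tfrac12)\ln(1/\theta_j). \tag{3.2}$$

Put $\ell=p(A)-1$. If $\ell\le2\mu$ the theorem holds. Otherwise take $j=\ell-2\mu$. Since $\ell<2\rho$, the set $B$ of Lemma 2.3 satisfies

$$\kappa_j(B)\ge r(B)\,\frac{(2\mu)^2}{2\ell}\ge|B|\,\frac{\mu^2}{\rho^2}.$$

Thus $\theta_j\ge(\mu/\rho)^2$. Substitute this in (3.2) and use $p(A)=j+2\mu+1$. •

A term linear in $\mu$ cannot be avoided. For a prime power $m$ and a divisor $t$ of $m-1$, Füredi [1996] constructed a graph on $n=(m^2-1)/t$ vertices, all of degree $m-1$ or $m$, in which any two vertices have at most $t$ common neighbours. Its Hessian pattern has overlap at most $\mu=t+2$, with $\rho\le1+m/2$ and $|A|\ge n(m+1)/2$.

Let $p=p(A)\le n$. The relations $d_i^THd_j=d_j^THd_i$ leave at most $np-p(p-1)/2$ independent equations. Since $p\ge(m+1)/2$,

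$$p\ \ge\ \frac{m+1}{2}+\frac{p(p-1)}{2n}\ \ge\ \frac{m+1}{2}+\frac t8\ \ge\ \rho+\frac{\mu-6}{8}.$$

## 4. Dense Blocks

Overlap can be large for harmless reasons. Two long columns with the same structure are enough. In this section we show that a substantial failure of (1.2) requires something much closer to the example of Section 2.

**Definition.** A *block* of $A$ consists of an element $a\in A$ and two sets $X,Y\subseteq A$. Its *weight* is the number of pairs $(b,b')\in X\times Y$ with $b+b'-a\in A$. Put $q=\lfloor\rho\rfloor+1$. The *block density* $\gamma$ is the largest weight of a block with $|X|,|Y|\le q$, divided by $q^2$.

Thus a block is a multiplication table of monomials, and its weight counts the entries that belong to the pattern.

**Theorem 4.1.** If $A$ has order $k$ and block density $\gamma$, then

$$p(A)\le q+1+3\,(4^k\gamma)^{1/20}\,q .$$

Two examples make the hypothesis concrete. In both we use the following observation: if $b+b'-a\in A$, then $a$ is the sum of two multi-indices bounded componentwise by $b$ and $b'$ respectively.

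Consider a Hessian in which every submatrix with at most $q$ rows and $q$ columns has at most $\beta q^2$ nonzeroes. Let $a=e_i+e_j$. At most $2q$ pairs have $b=a$ or $b'=a$. In every other contributing pair, $b=e_i+e_l$ and $b'=e_j+e_m$ with $H_{lm}$ a nonzero, or the same holds with $i$ and $j$ exchanged. Hence

$$\gamma\le2\beta+2/q. \tag{4.1}$$

Next consider a third derivative tensor in which fixing any two indices leaves at most $t$ nonzeroes. In a contributing pair, one member shares a factor of degree two with $a$. There are at most $3t$ such members, so $\gamma\le6t/q$. The count is therefore asymptotically correct whenever $t=o(\rho)$.

For the proof, we choose directions at random and estimate the nullity by a resolvent, removing one summand at a time as in Marchenko and Pastur [1967]. The block density controls a fourth moment in which two random matrices alternate. The role of such moments is familiar from Bandeira, Boedihardjo, and van Handel [2023].

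Put $\epsilon=4^k\gamma>0$. Fix a nonempty $B\subseteq A$, with $N=|B|$ and $r=r(B)$. Apply Lemma 3.2(i) to the vectors $a\in B$, with $\lambda'=q$, and let $T$ be the transformation. Let $U$ be the matrix with rows $(Ta)^*/(\sqrt q\,|Ta|)$. Then $M=UU^*$ has rank $r$ and satisfies

$$0\le M\le I,\qquad M_{aa}=\frac1q,\qquad|M_{ab}|\le\frac1q,\qquad\sum_b|M_{ab}|^2\le\frac1q . \tag{4.2}$$

Take $y_1,\ldots,y_q$ independent and uniform on the unit torus. Define

$$U_j=\operatorname{diag}(y_j^{-a})\,U,\qquad M_j=U_jU_j^*,\qquad S=\sum_{j=1}^qM_j .$$

We have $\mathbb EM_j=I/q$. A diagonal scaling identifies $\ker S$ with $K_B(y_1,\ldots,y_q)$, so

$$\kappa_q(B)\le\dim\ker S . \tag{4.3}$$

Below, $\|\cdot\|$ is the operator norm, and $\|Z\|_4^4=\operatorname{tr}[(ZZ^*)^2]$.

**Lemma 4.2.** For every fixed $N\times N$ matrix $\Lambda$,

$$\mathbb E\|U_1^*\Lambda U_2\|_4^4\le\epsilon N\|\Lambda\|^4/q^2 .$$

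**Proof.** Assume $\|\Lambda\|\le1$, and put $W=\Lambda M_2\Lambda^*$. The quantity to be averaged is

$$\operatorname{tr}(M_1WM_1W)=\sum_{a,a',b,b'}(M_1)_{ab'}W_{b'a'}(M_1)_{a'b}W_{ba}.$$

Averaging over $y_1$ leaves only the terms with $a+a'=b+b'$. Each has modulus at most

$$\tfrac12\left(|M_{ab'}|^2|W_{ab}|^2+|M_{a'b}|^2|W_{a'b'}|^2\right).$$

The two halves have the same sum. With $\omega_{ab}=\mathbb E|W_{ab}|^2$, the expectation is therefore at most

$$\sum_{a\in B}\ \sum_{b,b':\,b+b'-a\in B}\omega_{ab}\,|M_{ab'}|^2. \tag{4.4}$$

Since $0\le W\le I$, we have $\sum_b\omega_{ab}\le\mathbb EW_{aa}\le1/q$.

Each entry of $W$ has the form $\xi^*M_2\eta$ with $|\xi|,|\eta|\le1$. Expanding its squared modulus, averaging, and using (4.2), we get

$$\mathbb E|\xi^*M_2\eta|^2\le\frac1{q^2}\sum_{s+t'=s'+t}|\xi_s\eta_t\xi_{s'}\eta_{t'}|=\frac1{q^2}\sum_m\Big(\sum_{s+t=m}|\xi_s\eta_t|\Big)^2\le\frac{4^k}{q^2}.$$

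The last step is the Cauchy–Schwarz inequality, since a multi-index of degree at most $2k$ splits into two parts in at most $4^k$ ways.

For fixed $a$, the vectors $(q^2\omega_{ab}/4^k)_b$ and $(q^2|M_{ab'}|^2)_{b'}$ thus have entries in $[0,1]$ and sum at most $q$. As $q$ is an integer, each is a convex combination of indicators of sets of size at most $q$. By the definition of $\gamma$, the inner sum in (4.4) is at most $4^kq^{-4}\cdot\gamma q^2$. •

**Lemma 4.3.** For every nonempty $B\subseteq A$, $\ \kappa_q(B)\le\sqrt2\,\epsilon^{1/10}q\,r(B)$.

**Proof.** For $z>0$, define

$$R=(S+zI)^{-1},\qquad R'=(S-M_1+zI)^{-1},\qquad\Gamma=\mathbb ER,\qquad\Gamma'=\mathbb ER' .$$

Multiplying all the $y_j$ by one point $y$ of the torus preserves their distribution and conjugates both resolvents by $\operatorname{diag}(y^{-a})$. Hence $\Gamma$ and $\Gamma'$ are diagonal. Moreover, $0\le\Gamma\le\Gamma'\le I/z$.

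We first prove that, for every fixed matrix $C$,

$$\mathbb E\|U_1^*(R'-\Gamma')CU_1\|_F^2\le\frac{\epsilon N\|C\|^2}{qz^4}. \tag{4.5}$$

We use the Efron–Stein inequality (Boucheron, Lugosi, and Massart [2013], Theorem 3.1). It states that a function $\zeta$ of independent variables has variance at most $\sum_j\mathbb E|\zeta-\zeta_j|^2$, for any $\zeta_j$ not depending on variable $j$. Apply it entrywise, with $y_1$ held fixed, obtaining $\zeta_j$ by omitting $M_j$ from $R'$.

For $j=2$, put $\Lambda=(S-M_1-M_2+zI)^{-1}$. Then

$$\Lambda-R'=\Lambda U_2(I+U_2^*\Lambda U_2)^{-1}U_2^*\Lambda .$$

The middle inverse has norm at most 1, so Hölder's inequality gives

$$\|U_1^*(\Lambda-R')CU_1\|_F^2\le\|U_1^*\Lambda U_2\|_4^2\,\|U_2^*\Lambda CU_1\|_4^2 .$$

The matrix $\Lambda$ is independent of $y_1,y_2$ and has norm at most $1/z$. By the Cauchy–Schwarz inequality and Lemma 4.2, the expectation is at most $\epsilon N\|C\|^2/(q^2z^4)$. Summing the $q-1$ equal contributions proves (4.5).

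Next put $J=(I+U_1^*R'U_1)^{-1}$. The resolvent identity gives $U_1^*R=JU_1^*R'$. Multiply $I-zR=\sum_jM_jR$ by $\Gamma'$ and take expected traces. By symmetry among the $y_j$,

$$\operatorname{tr}\Gamma'-z\operatorname{tr}(\Gamma\Gamma')=q\,\mathbb E\operatorname{tr}(J\,U_1^*R'\Gamma'U_1). \tag{4.6}$$

Since $\Gamma'$ is diagonal, the matrices

$$\Phi=U_1^*\Gamma'U_1,\qquad\Psi=U_1^*(\Gamma')^2U_1$$

are not random. By (4.2), $\Psi\ge\Phi^2$ and $q\operatorname{tr}\Phi=\operatorname{tr}\Gamma'$. Put

$$J_0=(I+\Phi)^{-1},\qquad\Omega=U_1^*(R'-\Gamma')\Gamma'U_1 .$$

Because $R'$ is independent of $U_1$, we have $\mathbb E\Omega=0$ and $\mathbb E\,U_1^*R'U_1=\Phi$. The expectation in (4.6) therefore equals

$$\operatorname{tr}((\mathbb EJ)\Psi)+\mathbb E\operatorname{tr}((J-J_0)\Omega).$$

Matrix inversion is convex on positive definite matrices, so $\mathbb EJ\ge J_0$. As $\Phi$ has rank at most $r$, the first term is at least

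$$\operatorname{tr}(J_0\Phi^2)=\operatorname{tr}\Phi-\operatorname{tr}(J_0\Phi)\ge\frac1q\operatorname{tr}\Gamma'-r .$$

Also $\|J-J_0\|_F\le\|U_1^*(R'-\Gamma')U_1\|_F$. Using (4.5) with $C=I$ and $C=\Gamma'$, the second term has modulus at most $\epsilon N/(qz^5)$. Substitution in (4.6) gives

$$z\operatorname{tr}\Gamma^2\le z\operatorname{tr}(\Gamma\Gamma')\le qr+\epsilon Nz^{-5}.$$

Choose $z=\epsilon^{1/5}$. Since $N\le qr$, the right side is at most $2qr$. Finally, $\dim\ker S\le z\operatorname{tr}R$, so (4.3) yields

$$\kappa_q(B)\le z\operatorname{tr}\Gamma\le z\sqrt{N\operatorname{tr}\Gamma^2}\le\sqrt{2z}\;qr .\qquad\bullet$$

**Proof of Theorem 4.1.** Put $\ell=p(A)-1$. We may assume $\ell>q$. For the set $B$ of Lemma 2.3,

$$r(B)\,\frac{(\ell-q)^2}{2\ell}\le\kappa_q(B)\le\sqrt2\,\epsilon^{1/10}q\,r(B).$$

Theorem 2.1 gives $\ell<2q$. Hence $(\ell-q)^2\le4\sqrt2\,\epsilon^{1/10}q^2$, and $4\sqrt2<9$. •

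We end this section with the dichotomy. A *full $s$-block* is a block with $|X|=|Y|=s$ and weight $s^2$.

**Corollary 4.4.** Let $\mathcal A$ be a class of patterns of order at most $k$, closed under taking nonempty subsets.

(i) If, for some $s$, no member has a full $s$-block, then throughout $\mathcal A$

$$p(A)\le\rho+O_{k,s}\big(\rho^{\,1-1/(20s)}\big).$$

(ii) Otherwise, for every $s$ there is a member with $p(A)=s$ and $\rho=s^2/(2s-1)$.

The bound in (i) also holds for every Hessian whose graph has no $K_{s,s}$ subgraph.

**Proof.** Kővári, Sós, and Turán [1954] proved that a $q\times q$ zero-one matrix with no $s\times s$ submatrix of ones has $O_s(q^{2-1/s})$ ones. In case (i) this gives $\gamma=O_s(q^{-1/s})$, and Theorem 4.1 applies. For the last assertion, apply the same estimate to the off-diagonal nonzeroes of a submatrix, add at most $q$ diagonal elements, and use (4.1).

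In case (ii), take a member with a full block $(a,X,Y)$ of side greater than $(k+1)^{2s}$. A subspace of dimension $t$ projects injectively onto some $t$ coordinates, so it contains at most $(k+1)^t$ elements of the pattern. We can therefore choose greedily $s$ elements of $X$ and $s$ elements of $Y$ which, together with $a$, are linearly independent. Call these sets $X'$ and $Y'$.

The subpattern $B=\{b+b'-a:b\in X',\,b'\in Y'\}$ has the same linear dependencies as the example of Section 2. Thus $\rho(B)=s^2/(2s-1)$. Given $s-1$ generic directions, choose nonzero polynomials $g_1$ and $g_2$, supported on $X'$ and $Y'$, that vanish at all of them. Then $d^{-a}g_1(d)g_2(d)$ is nonzero, is supported on $B$, and has zero gradient at each direction. So $p(B)\ge s$. Theorem 2.1 gives $p(B)<2\rho(B)\le s+1$. •

## 5. Concluding Remarks

We have shown that arboricity determines the number of gradient differences within a factor of two, for every order. For bounded order, it determines that number asymptotically in the absence of dense blocks.

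Suitable directions are easy to find. Let $p\ge p(A)$, and draw all coordinates independently from $\{1,\ldots,2k|A|\}$. Some maximal minor of the gradient system is a nonzero polynomial of degree at most $k|A|$. By the Schwartz–Zippel lemma, the directions succeed with probability at least $\tfrac12$. Success can be checked before any gradient is evaluated, and no coloring problem has to be solved.

The results have two other readings. Gross and Sullivant [2018] showed that, for a Hessian pattern, $p(A)-1$ is the least dimension in which $G$ is independent in the generic rigidity matroid. Suppose $G$ has no $K_{s,s}$, and every subgraph has at most $m\ge1$ edges per vertex. Corollary 4.4 shows that $G$ is independent in dimension $m+O_s(m^{1-1/(20s)})$. Without 4-cycles, Theorem 3.1 gives dimension $m+O(\log(m+1))$.

Second, suppose all members of $A$ have the same degree. Terracini's lemma then identifies $p(A)$ with the generic rank of the projective toric variety defined by $A$. Theorem 2.1 places this rank in $[\rho,2\rho)$ for every such variety.

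Several questions remain. We do not know whether the logarithm in Theorem 3.1 is needed, and we have not optimized the exponent in Theorem 4.1. More important in practice, our linear systems need not be triangular, and we have no counterpart of the storage and roundoff bounds that Coleman and Cai obtained for substitution. It would be useful to know how much of the saving survives when such bounds are required.
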